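\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{A Horizon-Free Sampling Method for Valuing Stored Energy under Arbitrarily Correlated Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives an algorithm that values the energy in one storage device when future costs are random and arbitrarily correlated. The costs are convex with bounded slopes, and a simulator can continue any history of a finite scenario tree. Simultaneous charging and discharging is allowed, which changes nothing when prices are nonnegative. The algorithm estimates the whole value curve of stored energy, with expected error at most $\eps$ times the capacity times the slope bound, from $2^{\poly(1/\eps)}$ simulated scenarios. This number depends neither on the horizon $T$ nor on the size of the tree. For fixed $\eps$, the time is linear in $T$ and the working memory, apart from stored scenarios, is constant. These are the orders that Xu, Korp\aa s, Botterud and O'Sullivan obtained for known costs. The Lagrangian multiplier follows up to a small shift of the state of charge, and we prove that $\Omega(\log T)$ scenarios are needed if no shift is allowed. We also extend their comparison test to an exact martingale characterization of the multiplier.
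\end{abstract}

\section{Introduction}
Batteries and other storage devices are commonly operated by look-ahead control. At each step the controller weighs the present cost of charging against the future value of stored energy. This marginal value is the Lagrangian multiplier $\theta_0$ of the state-of-charge (SoC) equation.

When future costs are known, the multiplier is easy to find. Cruise et al.~\cite{cruise} construct it from trial trajectories with a constant multiplier. Xu et al.~\cite[Theorem~3]{xu} show that one forward simulation compares any trial value with $\theta_0$, so bisection takes time linear in the horizon $T$ and constant space. Exact solvers are also available for structured costs~\cite{schoot,girard}.

Uncertainty is the main obstacle, and it is left for future work in~\cite{xu}. Prices and net load depend on weather, forecasts and their own past. The scenario tree can therefore be exponential in $T$, and the multiplier changes whenever information arrives. Dual methods have been extended to particular models, such as multiplicative martingale costs~\cite{cruise} and prices described by one distribution per stage~\cite{xu2}.

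For arbitrary correlations, the closest results use a simulator that continues a given history. Chen and Goldberg~\cite{chen} approximate a bounded optimal stopping value within $\eps$ from $\exp(O(\eps^{-2}))T^{O(1/\eps)}$ scenarios; see also~\cite{amani}. Stopping corresponds to a device that is emptied once, whereas a general device may cycle $\Theta(T)$ times in arbitrarily small steps. Cetin et al.~\cite{cetin} solve stochastic packing problems with a number of scenarios per decision that is independent of $T$, and Zhang and Jaillet~\cite{zhang} develop a related method for convex programs. The horizon-free bound of~\cite{cetin} allows a total error of $\eps T$. On a long horizon such an error exceeds the value of a full store, so it gives no information about $\theta_0$ or any single control.

We consider one device with convex costs of bounded slope and, as in the main theorem of~\cite{xu}, relax the ban on simultaneous charging and discharging. The contributions are the following.
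\begin{enumerate}
\item We extend the comparison test of~\cite{xu} to every finite scenario tree. The trial value becomes a martingale, and the test is necessary and sufficient at every interior SoC.
\item Our main theorem estimates the value of stored energy with an additive error and a number of scenarios that are \emph{both} independent of $T$. For fixed accuracy, it keeps the linear time and constant working space of~\cite{xu}. It yields a nearly optimal current control, and it yields $\theta_0$ up to a small shift of the SoC.
\item We prove that the shift cannot be removed from any horizon-free bound.
\end{enumerate}
Our dependence on the accuracy is exponential, while that of~\cite{xu} for known costs is logarithmic. The result is a complexity bound, and we do not claim practical speed.

Section~II states the model. Section~III gives the main results and the algorithm, Section~IV proves the lower bound, and Section~V concludes.

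\section{Formulation and Preliminaries}
\subsection{Problem Formulation}
A \emph{scenario} $\omega=(\omega_1,\dots,\omega_T)$ has an arbitrary distribution with finite support. Its prefixes are the \emph{nodes} of the scenario tree. Let $\F_t$ be the information in $\omega_1,\dots,\omega_t$, and put $\F_{T+1}=\F_T$. The problem is
\begin{subequations}\label{prob}
\begin{gather}
V(e_0)=\min\ \Ex\Big[\sum_{t=1}^T O_t(p_t^+-p_t^-)+C(e_T)\Big]\\
\text{s.t.}\quad e_t-e_{t-1}=\eta p_t^--p_t^+/\eta,\\
0\le p_t^\pm\le P,\qquad 0\le e_t\le E,
\end{gather}
\end{subequations}
where
\begin{enumerate}
\item the discharge $p_t^+$, charge $p_t^-$ and SoC $e_t$ are $\F_t$-measurable, and $\eta\in(0,1]$ is the efficiency;
\item $O_t$ is $\F_t$-measurable, convex and $\eta R$-Lipschitz on $[-P,P]$, for a known bound $R$;
\item $C$ is $\F_T$-measurable, convex and $R$-Lipschitz on $[0,E]$.
\end{enumerate}
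The \emph{value of stored energy} is the concave function
\[
\Phi(e)=V(0)-V(e),\qquad 0\le e\le E.
\]

Let $F_t(u)$ be the least cost of changing the SoC by $u\in[-P/\eta,\eta P]$ in period $t$. It is convex. A \emph{response} to $x\in\mathbb R$ is a minimizer of $F_t(u)-xu$ on this interval. We fix one $\F_t$-measurable response $g_t(x)$; this is the policy of~\cite{xu}, written as an SoC change. Full charging is a response to $R$ and full discharging is a response to $-R$, so $F_t$ is $R$-Lipschitz.

A \emph{rollout} takes a node and returns an independent scenario with the conditional distribution given that node. An algorithm may evaluate $g_t$ and $C$ on returned scenarios. Such an evaluation, an arithmetic operation, a rounding and a random draw each cost one unit of time. A rollout costs $O(T)$.

\subsection{Karush-Kuhn-Tucker Conditions}
Extend $F_t$ and $C$ to $\mathbb R$ with slope $-R$ on the left and $R$ on the right. Every cost-to-go of the extended problem is $R$-Lipschitz. Moving an SoC change back to the nearest end of its original interval therefore cannot raise the cost. It also preserves the SoC bounds, because that interval contains zero. Hence optimal policies of~\eqref{prob} remain optimal after the extension.

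By the Karush-Kuhn-Tucker theorem~\cite[\S28]{rock}, a feasible policy is optimal exactly when there are adapted $\theta_1,\dots,\theta_{T+1}\in[-R,R]$ such that, with $\nu_t=\Ex[\theta_{t+1}|\F_t]-\theta_t$,
\begin{subequations}\label{kkt}
\begin{gather}
\theta_t\in\partial F_t(e_t-e_{t-1}),\qquad -\theta_{T+1}\in\partial C(e_T),\\
\nu_t\ge0\ \text{ if } e_t>0,\qquad \nu_t\le0\ \text{ if } e_t<E
\end{gather}
\end{subequations}
for $1\le t\le T$. The initial multiplier $\theta_0=\Ex\theta_1$ is a supergradient of $\Phi$ at $e_0$. We often use monotonicity: if $\theta_t>x$, then $e_t-e_{t-1}$ is at least every response to $x$, and symmetrically if $\theta_t<x$.

\section{Main Results}
We first characterize the multiplier by a stochastic comparison test. We then state the main theorem and describe its algorithm, and finally return to simultaneous charging and discharging.

\subsection{Martingale Control Policy}
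A \emph{trial from $x$} is a martingale $x_0=x,x_1,\dots,x_T$ together with adapted responses $u_t$ to $x_t$. Its simulated SoC is $\sigma_t=e_0+u_1+\dots+u_t$. The trial is \emph{high} on a scenario if either
\begin{enumerate}
\item $\sigma$ enters $[E,\infty)$ before it enters $(-\infty,0)$; or
\item $\sigma$ stays in $[0,E)$ and $x_T\ge-C'(\sigma_T+)$.
\end{enumerate}
It is \emph{low} if $\sigma$ enters $(-\infty,0]$ before $(E,\infty)$, or stays in $(0,E]$ with $x_T\le-C'(\sigma_T-)$.

\begin{proposition}\label{test}
Let $0<e_0<E$. Then $x\ge\Phi'(e_0+)$ if and only if some trial from $x$ is high on every scenario. Likewise, $x\le\Phi'(e_0-)$ if and only if some trial from $x$ is low on every scenario.
\end{proposition}
\begin{proof}
The two claims are symmetric. Take a trial that is always high, put $x_{T+1}=x_T$, and solve~\eqref{kkt} from $e_0+\delta$ for a small $\delta>0$. Let $\tau$ be the first $t\ge1$ with $\theta_t\le x_t$.

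Before $\tau$, monotonicity gives $e_t\ge\sigma_t+\delta$. Thus $\sigma$ has not reached $E$, and since the trial is high, $\sigma_t\ge0$. So $e_t>0$, and $\theta$ stopped at $\tau$ is a submartingale. If $\tau>T$, then $e_T>\sigma_T$ gives $\theta_{T+1}\le-C'(\sigma_T+)\le x_T$. Hence $\tau\le T+1$, and optional stopping gives $\theta_0\le\Ex\theta_\tau\le\Ex x_\tau=x$. Now let $\delta\downarrow0$.

Conversely, let $x\ge\Phi'(e_0+)$. A limit point of the above solutions as $\delta\downarrow0$ solves~\eqref{kkt} from $e_0$ with $\theta_0=\Phi'(e_0+)$. Then
\[
x_t=x-\theta_0+\theta_t-\sum_{1\le s<t}\nu_s
\]
is a martingale from $x$. Use the optimal SoC change as the response whenever $x_t=\theta_t$. Up to and including the first period with $e_t=E$, we have $x_t\ge\theta_t$ and so $\sigma_t\ge e_t\ge0$. If $\sigma$ never reaches $E$, neither does $e$, and $x_T\ge\theta_T\ge\theta_{T+1}\ge-C'(\sigma_T+)$. The trial is therefore always high.
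\end{proof}

With one scenario every martingale is constant, and the ``if'' parts give the test of~\cite{xu}. The proposition is in the spirit of martingale duality for stopping~\cite{rogers} and of the link between bounded-variation control and stopping games~\cite{kw}.

\subsection{Main Theorem on Estimating the Lagrangian Dual}
A trial has one value per node, so it is usually too large to write down. The next theorem avoids this cost.

\begin{theorem}\label{main}
Under the assumptions of Section~II, for every $\eps\in(0,1)$ a randomized algorithm returns a piecewise linear function $\tilde\Phi$ with
\[
\Ex\max_{0\le e\le E}|\tilde\Phi(e)-\Phi(e)|\le\eps RE.
\]
It uses
\begin{enumerate}
\item at most $2^{\poly(1/\eps)}$ rollouts;
\item time at most $T\cdot2^{\poly(1/\eps)}$;
\item working memory of $\poly(1/\eps)$ numbers, with read-only access to $\poly(1/\eps)$ scenarios at a time.
\end{enumerate}
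The polynomials do not depend on $T$, $P$, $E$, $R$, $\eta$ or the scenario distribution.
\end{theorem}

The proof is in the Appendix and rests on two observations. First, consider two optimal trajectories that start apart. As long as their multipliers stay apart, these multipliers can make only a few large moves on average. So only a bounded number of constant-multiplier simulations matter for $\Phi$, and together they form a reference trajectory. Second, after rounding, an optimal policy deviates from this reference by only a few small trades. Each can be postponed to one of the last opportunities to trade at the same price. Last opportunities are visible on a complete scenario, and they indicate where the tree needs to branch.

\begin{corollary}\label{cor}
The bounds of Theorem~\ref{main} also suffice for the following.
\begin{enumerate}
\item If $\eps E<e_0<(1-\eps)E$, one obtains $\tilde\theta$ such that, with probability at least $3/4$,
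\[
\Phi'((e_0+\eps E)-)-\eps R\le\tilde\theta\le\Phi'((e_0-\eps E)+)+\eps R.
\]
The median of $O(\log(1/\delta))$ runs fails with probability at most $\delta$.
\item Let $\tilde\Phi_1$ be the estimate for the subtree below the observed $\omega_1$. Any feasible $e_1$ minimizing $F_1(e_1-e_0)-\tilde\Phi_1(e_1)$, followed by optimal control, has expected cost at most $V(e_0)+2\eps RE$.
\end{enumerate}
\end{corollary}
\begin{proof}
For 1), use accuracy $\eps^2/4$. By Markov's inequality, the uniform error is at most $\eps^2RE$ with probability at least $3/4$. Take the chord slope of $\tilde\Phi$ between $e_0\pm\eps E$ and use the concavity of $\Phi$. For 2), minimizing an approximate objective loses at most twice its uniform error.
\end{proof}

\subsection{Solution Algorithm}
The algorithm has four steps, whose parameters are fixed in the Appendix. The first three define functions of a scenario or distributions, and are evaluated only when Step~4 needs them.
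\begin{enumerate}
\item Round the cumulative responses, so that every period offers energy in equal lots at finitely many prices.
\item Run the forward simulation of~\cite{xu} for a grid of multipliers and initial SoCs. Follow one surviving simulation as the reference, and restart when none survives. After a fixed number of rounds, set all later responses to zero.
\item Mark periods at random, at a rate proportional to the conditional probability of being one of the last trading opportunities before a deadline. Do this twice. The first deadlines come from changes of reference. The second are the times at which a deviation, held since an earlier mark or change, would violate an SoC bound.
\item Solve by nested sampling the problem in which the deviation changes only at marks and changes of reference. Generate the marks from weighted chains of rollouts, without estimating their rates.
\end{enumerate}
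The nesting depth and the branching in Step~4 depend only on $\eps$. Each scenario is read by a bounded number of forward passes, which gives linear time and constant working space.

Several tools are borrowed. Decisions at Poisson times appear in~\cite{dupuis}, with a constant rate. Our rates are compensators of random times, a standard notion~\cite{nik}. The weighted chains use a moment expansion of the kind known for point processes~\cite{blasz}, and the recursion in Step~4 is sparse sampling~\cite{kearns}.

\subsection{Non-simultaneous Charging and Discharging}
Suppose that prices are nonnegative, so that every $O_t$ is nonincreasing. For a fixed SoC change, reducing $p_t^+$ and $p_t^-$ together does not decrease $p_t^+-p_t^-$. Hence $F_t$ is attained with $p_t^+p_t^-=0$, and all results hold with this constraint imposed. A related condition is given in~\cite{xu}. With negative prices, our results concern the relaxation~\eqref{prob} only.

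\section{A Lower Bound Example}
The shift in Corollary~\ref{cor} is necessary.

\begin{proposition}
Let $T$ be even. Suppose an algorithm makes at most $d$ rollouts and, whenever $\Phi'(e_0)$ exists, estimates it within $R/40$ with probability at least $2/3$. Then $d=\Omega(\log T)$.
\end{proposition}
\begin{proof}
Let $T=2n\ge4$, $R=E=\eta=1$, $P=1/(4n)$ and $e_0=1/4$. Put $O_t(p)=\pi_t\max\{-p,0\}$, with $\pi_t=3/8$ for $t\le n$ and $\pi_t=3/4$ afterwards. Every nonterminal node has $2M$ equally likely children, and half of them are secretly selected. For hidden $k\in\{1,\dots,n-1\}$ and $b\in\{0,1\}$, put
\[
s_1=n+1-k,\qquad s_2=n+1+k-b.
\]
Let $\xi_i$ indicate that the node in period $s_i$ is selected, and set
\[
C(e)=-\xi_1\xi_2\min\{e,\ 1/4+(n+1/2)P\}.
\]

Let $m_t=\Ex[\xi_1\xi_2|\F_t]$, and call period $t$ active if $m_t>\pi_t$. In active periods $\frac34m_t=\pi_t$. A scenario has at most $n+b$ active periods, with equality if $\xi_1\xi_2=1$. Stay idle in all other periods. If $b=0$, charging $P$ in active periods satisfies~\eqref{kkt} with $\theta_t=m_t$. If $b=1$, charging $P(n+1/2)/(n+1)$ satisfies~\eqref{kkt} with $\theta_t=\frac34m_t$. These multipliers remain valid near $e_0$, after adjusting the second rate. So $\Phi'(e_0)$ is $1/4$ or $3/16$, and the algorithm must identify $b$.

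Choose $k$, $b$ and the selected halves uniformly and independently. Besides its labels, a rollout reveals at most $(\xi_1,\xi_2)$. Let $t$ be the length of its longest common prefix with an earlier scenario. If $t\ge s_i$, then $\xi_i$ repeats the bit of that scenario. Otherwise it is a fresh fair bit, up to a total variation error $O(d^2/M)$ over the whole run.

Fix the coins of the algorithm and the fresh labels. The algorithm becomes a decision tree with at most $4^d$ queries, each with a determined $t$. With the same fresh bits, the runs for $b=0$ and $b=1$ agree unless some query has $t=n+k$. This has probability at most $4^d/(n-1)$. Letting $M\to\infty$ gives $4^d\ge(n-1)/3$.
\end{proof}

\section{Conclusion}
For one storage device with convex costs of bounded slope, the value of stored energy can be estimated to fixed additive accuracy from a number of rollouts that does not depend on the horizon, under arbitrary correlations. The same holds for the multiplier only if a small shift of the SoC is allowed. Open directions include a smaller dependence on the accuracy, several coupled devices, and the non-convex problem under negative prices.

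\appendix[Proof of Theorem~\ref{main}]
Rescale so that $E=R=1$, and put
\begin{gather*}
h=1/\lceil11/\eps\rceil,\qquad \X=\{-1,-1+2h,\dots,1\},\\
n=96/h^3,\qquad \gamma=h/(n+2),\qquad a=\gamma/|\X|.
\end{gather*}
The \emph{lattice} is $a\mathbb Z$, which contains $1$. We write $\lfloor\cdot\rfloor_a$ for rounding down to it.

\subsection{The lattice problem}
List $\X$ as $\chi_0<\chi_1<\cdots$. Put $S_t(x)=\sum_{s\le t}g_s(x)$,
\[
\hat S_t(\chi_j)=\lfloor S_t(\chi_0)\rfloor_a+\sum_{i=1}^j\lfloor S_t(\chi_i)-S_t(\chi_{i-1})\rfloor_a,
\]
and $\hat g_t=\hat S_t-\hat S_{t-1}$. Each difference in the sum is nondecreasing in $t$, so $\hat g_t(x)$ is nondecreasing in $x$. Since $0\le S_t-\hat S_t\le\gamma$, every interval $I$ and $x\in\X$ satisfy
\begin{equation}\label{round}
\Big|\sum_{t\in I}\big(g_t(x)-\hat g_t(x)\big)\Big|\le\gamma.
\end{equation}

A \emph{round} starting at time $b$ launches one candidate for each $x\in\X$ and each lattice SoC in $[0,1]$. The candidate adds $\hat g_t(x)$ to its SoC in every period $t>b$, and is discarded on leaving $[0,1]$. When the last candidate is discarded, the round ends and the next one starts at that time. The first round starts at time $0$.

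Let $\kappa$ be the end of round $n$, or $\infty$ if it does not occur. For $t>\kappa$, redefine $\hat g_t\equiv0$. Then no further candidate is discarded, and~\eqref{round} remains valid up to $\kappa$.

Let $\Pi=\{x\pm h:x\in\X\}$. Define a convex function $\hat F_t$ with $\hat F_t(0)=0$ by giving it slope $\pi\in\Pi$ between $\hat g_t(\pi-h)$ and $\hat g_t(\pi+h)$, where $\hat g_t(\pm(1+2h))=\pm\infty$. We say that period $t$ offers
\[
\ell_t(\pi)=\big(\hat g_t(\pi+h)-\hat g_t(\pi-h)\big)/a
\]
\emph{lots} at price $\pi$. This is a nonnegative integer or $\infty$. Let $\hat C$ interpolate $C$ linearly on the lattice.

The \emph{lattice problem} has costs $\hat F_t,\hat C$ and SoC range $[0,1]$. Denote its value functions by $\hat V$ and $\hat\Phi$. It satisfies the analogue of~\eqref{kkt} with $|\hat\theta_t|\le1+h\le2$, and $\hat g_t(x)$ is a response to $x\in\X$. Sums and infimal convolutions preserve convex piecewise linear functions with lattice breakpoints. By backward induction, $\hat\Phi$ is linear between lattice points, and from a lattice SoC some optimal policy stays on the lattice.

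\begin{lemma}\label{local}
$|\Phi(e)-\hat\Phi(e)|\le8h$ for all $e\in[0,1]$.
\end{lemma}
\begin{proof}
For $e\ge h$, take optimal $(e_t,\theta_t)$ from $e$ in the original problem and $(\hat e_t,\hat\theta_t)$ from $e-h$ in the lattice problem. Put $s_1=1$. Let $s_{k+1}$ be the first later time at which $\theta$ or $\hat\theta$ differs by at least $h$ from its value at $s_k$. Call $[s_k,s_{k+1})$ phase $k$. Let $\tau$ be the earliest of $s_{n+1}$, $\kappa+1$, $T+1$ and the first $t\ge1$ with $\theta_t-\hat\theta_t<4h$.

If $s_k<\tau$, the interval $[\hat\theta_{s_k}+h,\theta_{s_k}-h]\subseteq[-1,1]$ has length at least $2h$ and contains some $x^k\in\X$. For $t<\tau$ in phase $k$ we have $\hat\theta_t<x^k<\theta_t$, so
\begin{equation}\label{sand}
\hat e_t-\hat e_{t-1}\le\hat g_t(x^k),\qquad g_t(x^k)\le e_t-e_{t-1}.
\end{equation}
Applying~\eqref{round} to at most $n$ phases gives
\begin{equation}\label{gap}
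e_t-\hat e_t\ge h-n\gamma=2\gamma\qquad(0\le t<\tau).
\end{equation}

Suppose a round starts at $b$, ends at $b'<\tau$, and has all its periods $b+1,\dots,b'$ in phase $k$. Consider its candidate with multiplier $x^k$ and initial SoC $\hat e_b$ rounded up. By~\eqref{round}--\eqref{gap}, its SoC at time $t\le b'$ is at least $\hat e_t\ge0$ and at most
\[
\hat e_b+a+(e_t-e_b)+\gamma\le e_t\le1.
\]
It survives, a contradiction. So each round ending before $\tau$ contains one of $s_2,\dots,s_n$, and hence $\tau\le\kappa$. If $\tau=T+1$, then $e_T-\hat e_T>a$, and convexity of $C$ gives $\theta_\tau\le\hat\theta_\tau$. Thus $\theta_\tau-\hat\theta_\tau<4h$ unless $\tau=s_{n+1}$.

By~\eqref{gap}, $e_t>0$ and $\hat e_t<1$ before $\tau$. So $2+\theta_{t\wedge\tau}$ and $2-\hat\theta_{t\wedge\tau}$ are submartingales with values in $[0,4]$. For a nonnegative submartingale $Y$ and stopping times $s\le s'$,
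\[
\Ex(Y_{s'}-Y_s)^2\le\Ex Y_{s'}^2-\Ex Y_s^2.
\]
Sum this over the times $s_k\wedge\tau$ for both processes. It gives $nh^2\Pr(\tau=s_{n+1})\le32$. Therefore
\[
\theta_0-\hat\theta_0\le\Ex(\theta_\tau-\hat\theta_\tau)\le4h+\frac{3\cdot32}{nh^2}=5h.
\]

So $\Phi'(e)\le\hat\Phi'(e-h)+5h$ for almost every $e\ge h$. Exchanging the initial SoCs, reversing the comparisons and rounding $\hat e_b$ down gives $\hat\Phi'(e)\le\Phi'(e-h)+5h$. Integrate both inequalities, using $|\Phi'|\le1$ and $|\hat\Phi'|\le2$ on the two leftover intervals of length $h$. For $e<h$ these slope bounds suffice alone.
\end{proof}

\subsection{Costs relative to a reference}
Fix an order of the candidates. Let $y_t$ and $\sigma_t$ now denote the multiplier and SoC of the first one alive at time $t$, after any restart. Period $t$ is \emph{irregular} if the candidate followed at $t-1$ is discarded in it. There are at most $J=n|\X|(1/a+1)$ irregular periods. In every other, \emph{regular}, period we have $y_t=y_{t-1}$ and $\sigma_t-\sigma_{t-1}=\hat g_t(y_t)$.

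Use the lattice deviation $z_t=\hat e_t-\sigma_t\in[-1,1]$ as the state. It is \emph{feasible} at $t$ if $\sigma_t+z_t\in[0,1]$. With $r_t=\sigma_t-\sigma_{t-1}$, define
\begin{align*}
c_t(z,z')&=\hat F_t(r_t+z'-z)-\hat F_t(r_t)-y_tz'+y_{t-1}z,\\
c_{T+1}(z)&=\hat C(\sigma_T+z)-\hat C(\sigma_T)+y_Tz.
\end{align*}
Let $H(z_0)$ be the least expected sum of these costs. The terms in $y$ telescope, so for lattice $e\in[0,1]$,
\begin{equation}\label{recover}
\hat\Phi(e)=H(-\sigma_0)-H(e-\sigma_0)+y_0e.
\end{equation}
The definitions give three facts.
\begin{enumerate}
\item In a regular period, holding $z$ is free. Buying a lot with $\pi>y_t$ raises $z$ by $a$, and selling a lot with $\pi<y_t$ lowers it by $a$. Each lot carries a charge $a|\pi-y_t|\ge ah$, and $c_t$ is the least total charge for the move.
\item In an irregular period $|c_t|\le6$. Also $|c_{T+1}|\le2$.
\item Moving to $z=0$ in any period and staying there is feasible and costs at most $3$.
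\end{enumerate}
Put
\[
A=6J+5,\qquad \beta=h/(5A),\qquad N=\lceil A/(ah\beta)\rceil.
\]
An optimal policy pays expected charges of at most $3+6J+2=A$. So with probability at least $1-\beta$, it trades at most $N$ lots in regular periods.

\subsection{Marking the last opportunities}
A \emph{deadline} is any function $D$ of the complete scenario with values in $\{1,\dots,T,\infty\}$. It need not be a stopping time. Given a list $\D$ of deadlines, define for $D\in\D$, $\pi\in\Pi$ and $1\le k\le N$ the \emph{rule}
\[
\rho_{D,\pi,k}=\max\{t\le D:\ell_t(\pi)+\dots+\ell_D(\pi)\ge k\}.
\]
Its value is $\infty$ if $D=\infty$ or the set is empty. Let $\lambda=|\D||\Pi|N^3/\beta$. Given the scenario, mark the periods independently, period $t$ with probability $1-\exp(-I_t)$, where
\[
I_t=\lambda\sum_{\text{rules }\rho}\Pr(\rho=t\,|\,\F_t).
\]
The expected number of marks is at most $\Lambda=\lambda|\D||\Pi|N$. Since $I_t$ is adapted, past marks reveal nothing more about the future of the scenario. Scenarios with their marks form a new finite tree, on which the lattice problem has the same value.

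\begin{lemma}\label{cover}
Fix $D\in\D$, $\pi\in\Pi$ and a stopping time $\tau\ge1$ of the unmarked tree. With probability at least $1-N^2/\lambda$, if $\tau\le D\le T$ then
\begin{equation}\label{enough}
\sum_{\substack{\tau\le t\le D\\ t\text{ marked}}}\ell_t(\pi)\ \ge\ \min\Big\{N,\sum_{t=\tau}^D\ell_t(\pi)\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
Call $t$ useful if it is marked and $\ell_t(\pi)>0$. Put $s_1=\tau$, and let $s_{j+1}-1$ be the first useful period from $s_j$ on. Fix $j,k\le N$, and write $\rho=\rho_{D,\pi,k}$ and $q_t=\Pr(\rho=t|\F_t)$.

Let $B_t$ be the event that $s_j\le t$ and $[s_j,t]$ has no useful period. Its probability given the scenario is $\F_t$-measurable, so
\[
\Pr(\rho=t,\ B_t)=\Ex[q_t\mathbf 1_{B_t}].
\]
If $q_t>0$, then $\ell_t(\pi)>0$, and $B_t$ requires $t$ to be unmarked. Moreover
\[
\lambda q_t\exp(-I_t)\le I_t\exp(-I_t)\le1-\exp(-I_t).
\]
Conditioning on the scenario and the marks before $t$, we get
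\[
\lambda\Ex[q_t\mathbf 1_{B_t}]\le\Pr(s_{j+1}-1=t).
\]
Summing over $t$ shows that $s_j\le\rho\le T$, with no useful period in $[s_j,\rho]$, has probability at most $1/\lambda$. Exclude these $N^2$ events.

Suppose $[s_j,D]$ offers at least $k$ lots at price $\pi$, where $j\le N$ and $1\le k\le N$. Then $s_j\le\rho_{D,\pi,k}$, so $t=s_{j+1}-1\le\rho_{D,\pi,k}$. We collect $\ell_t(\pi)\ge1$ marked lots at $t$, and $[s_{j+1},D]$ still offers at least $k-\ell_t(\pi)$. Start with $k$ equal to the right side of~\eqref{enough}. At most $N$ such steps collect that many lots.
\end{proof}

We mark twice; a deadline that does not exist is set to $\infty$.

The \emph{first marks} use $J+1$ deadlines: period $T$, and the period just before the $j$th irregular period for $j\le J$. Let $\Lambda_1$ be their value of $\Lambda$, and put $L_1=\lceil(J+\Lambda_1)/\beta\rceil$. The \emph{anchors} are time $0$ and the first $L_1$ periods that are irregular or carry a first mark.

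The \emph{second marks} are placed on the once-marked tree. For each $0\le i\le L_1$ and lattice $z\in[-1,1]$, their list contains the first period after the $i$th anchor in which $z$ is infeasible. Let $\Lambda_2$ be their value of $\Lambda$, and put
\[
L=\lceil(J+\Lambda_1+\Lambda_2)/\beta\rceil.
\]
All these parameters are bounded by polynomials in $1/\eps$.

\subsection{A problem with at most $L$ decisions}
The \emph{decision periods} are the irregular periods, the marked periods and $T+1$. In the \emph{sparse problem}, $z$ may change only in decision periods. A policy may also \emph{quit} there, paying $3$ in place of the current and all later costs. It must quit if the deviation it holds becomes infeasible. It must also quit just after its $L$th decision period, unless that period is $T+1$.

Let $U_k(v,z)$ be the optimal remaining cost after decision $k$, at node $v$ of the twice-marked tree, with feasible deviation $z$. The root has $k=0$. Let $s$ be the next decision period and $v'$ its node. Then $U_L=3$, and for $k<L$,
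\begin{equation}\label{dp}
U_k(v,z)=\Ex[\Gamma_k(z)\,|\,v].
\end{equation}
Here $\Gamma_k(z)=3$ if $z$ becomes infeasible before $s$. Otherwise $\Gamma_k(z)=c_{T+1}(z)$ if $s=T+1$, and
\[
\Gamma_k(z)=\min\Big\{3,\ \min_{z'}\big[c_s(z,z')+U_{k+1}(v',z')\big]\Big\}
\]
if $s\le T$, with $z'$ ranging over feasible lattice values. In all cases $|\Gamma_k|\le A$.

\begin{lemma}\label{sparse}
$H(z_0)\le U_0(z_0)\le H(z_0)+h$ for every feasible lattice $z_0$.
\end{lemma}
\begin{proof}
Replacing a quit by a move to $z=0$ proves the lower bound. For the upper bound, fix an optimal lattice policy $z^*$ that ignores the marks, and call it the leader. We construct a sparse follower $z$.

The follower keeps a \emph{debt}: a multiset of lots, all purchases or all sales, of signed volume $z_t^*-z_t$. In a regular period, each lot traded by the leader cancels an opposite lot in the debt if there is one, and otherwise joins the debt. The follower then repays owed lots by trading currently offered lots of the same price.
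\begin{itemize}
\item At a first mark, it repays as many as possible.
\item At a period with only a second mark, it repays one at a time, as long as an owed price is available and the trade reduces $|z|$.
\item At an unmarked period, it repays nothing.
\end{itemize}
It quits if the resulting deviation is infeasible, or if it reaches an irregular period or $T+1$ with debt. Otherwise it copies the leader in irregular periods.

Each lot it trades is matched to a distinct lot of the leader, traded no later and with the same charge. So its accumulated cost never exceeds the leader's. The leader's remaining cost is always at least $-6J-2$, so quitting loses at most $A$. It remains to show that the follower quits with probability at most $5\beta=h/A$.

Exclude the following five events, each of probability at most $\beta$.
\begin{enumerate}
\item The leader trades more than $N$ lots in regular periods.
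\item More than $L_1$ periods are irregular or carry a first mark.
\item At least $L$ decision periods occur by time $T$.
\item Inequality~\eqref{enough} fails for the first marks, for some deadline, some price and some $\tau$ among the first $N$ regular periods in which the leader trades.
\item The same happens for the second marks.
\end{enumerate}
The first three bounds follow from Markov's inequality. The last two follow from Lemma~\ref{cover} and the choice of $\lambda$.

Suppose a price $\pi$ is owed after period $t$. Let $[\tau,t]$ be the longest interval ending at $t$ such that $\pi$ is owed after each of its periods. These periods are regular, and the leader trades at $\tau$. During $[\tau,t]$ the follower has traded fewer lots at $\pi$ than the leader, hence fewer than
\begin{equation}\label{short}
\min\Big\{N,\sum_{s=\tau}^t\ell_s(\pi)\Big\}.
\end{equation}

\emph{Case 1: debt remains at $t$, and $t=T$ or $t+1$ is irregular.} At every first mark in $[\tau,t]$, the follower took all offered lots at $\pi$, because $\pi$ was still owed afterwards. Since $t$ is a first deadline, \eqref{enough} contradicts the strict bound~\eqref{short}.

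\emph{Case 2: $z_t$ is the first infeasible deviation.} By symmetry, assume $\sigma_t+z_t>1$. Then $z_t>0$ and $z_t>z_t^*$, so the debt consists of sales. Choose $\pi$ and $\tau$ as above. During $[\tau,t]$ the follower can only move down, so $z_s\ge z_t>0$ there. It therefore took all offered lots at $\pi$ at every second mark in $[\tau,t]$.

Let $r<t$ be the last period that was irregular or in which the follower moved up, with $r=0$ if there is none. Then $z_s\ge z_t>0$ for all $r\le s\le t$. In a regular period, an upward move that ends above zero requires a first mark. Hence $r$ is an anchor. For $r<s<t$,
\[
0\le\sigma_s+z_t\le\sigma_s+z_s\le1.
\]
So $t$ is the second deadline belonging to $r$ and $z_t$. Again~\eqref{enough} contradicts~\eqref{short}.

Thus the follower never quits outside the five events.
\end{proof}

\subsection{Sampling the marks}
A \emph{$(\delta,W)$-sampler}, with $W\ge1$, takes any node $v$ and returns a scenario $\tilde\omega$ through $v$ and a weight $w\in[-W,W]$ such that
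\[
\big|\Ex[wf(\tilde\omega)]-\Ex[f\,|\,v]\big|\le\delta\max|f|
\]
for every function $f$. A rollout is a $(0,1)$-sampler.

\begin{lemma}\label{sampler}
Let $\Lambda\ge1$ and $0<\delta\le1/2$. There is an integer $m=\poly(\Lambda,\log(1/\delta))$ such that a $(2^{-m},W)$-sampler for a tree gives a $(\delta,(2W)^m)$-sampler for the marked tree. Each use makes at most $m$ calls to the given sampler, evaluates at most $m$ rules and adds at most $m$ marks.
\end{lemma}
\begin{proof}
Fix a marked node at time $t_0$. We copy its marks, and take all probabilities conditionally on its unmarked node $v$. Let $\rho$ be a uniformly chosen rule, and put
\[
q_t=\Pr(\rho=t\,|\,\F_t),\qquad Q=\sum_{t>t_0}q_t,
\]
so that $I_t=\Lambda q_t$. For $t_1,\dots,t_k\in(t_0,T]$, define the measure
\[
\mu_k(\omega,t_1,\dots,t_k)=\Pr(\omega\,|\,v)\prod_{i=1}^kq_{t_i}(\omega).
\]

\emph{Sampling $\mu_k$.} Assume first that scenarios can be drawn exactly. Draw one from $v$. For $i=1,\dots,k$, apply a fresh random rule to the current scenario to obtain $t_i$. Stop with weight zero unless $t_0<t_1\le\dots\le t_i\le T$. Otherwise redraw the scenario from its node at time $t_i$.

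The factors $q_{t_j}$ with $j<i$ are determined by that node. Summing over the discarded continuation therefore contributes exactly $q_{t_i}$. By induction, the surviving outcomes have law $\mu_k$ restricted to nondecreasing tuples. This law has mass at most one, so
\begin{equation}\label{mom}
\Ex Q^k\le k!,\qquad \Ex[Q^k\exp(Q/2)]\le2^{k+1}k!.
\end{equation}
The second bound follows from the first by expanding the exponential. Now permute the times uniformly and use the number of distinct orderings as the weight. This samples all of $\mu_k$, with weight at most $k!$. Sampling $\mu_{k+j}$ and dropping the last $j$ times samples $Q^j\mu_k$.

\emph{Expanding the law of the marks.} Put an independent Poisson number of points, with mean $\Lambda q_t$, in each period $t>t_0$. The occupied periods have the law of the marks. So the target is the image of
\begin{equation}\label{pois}
\sum_{k\ge0}\frac{\Lambda^k}{k!}\exp(-\Lambda Q)\,\mu_k
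\end{equation}
under the map that marks $t_1,\dots,t_k$. The total number $K$ of points satisfies
\[
\Ex\big(1+1/(2\Lambda)\big)^K=\Ex\exp(Q/2)\le2.
\]
Hence, for some $k_0=O(\Lambda\log(6/\delta))$, the terms with $k>k_0$ have mass at most $\delta/3$.

The Laguerre polynomials $\mathcal L_i(x)=\sum_j\binom ij(-x)^j/j!$ satisfy, for $x\ge0$ and $0<r<1$,
\begin{gather*}
(1-r)\sum_{i\ge0}r^i\mathcal L_i(x)=\exp\Big(\frac{-rx}{1-r}\Big),\\
|\mathcal L_i(x)|\le\exp(x/2);
\end{gather*}
see~\cite[(5.1.9), (7.21.3)]{szego}. Take $r=\Lambda/(1+\Lambda)$ and truncate the series at $i=d$. This gives a polynomial with $\sum_j|b_j|\le2^d$ and
\[
\Big|\exp(-\Lambda x)-\sum_{j\le d}b_jx^j\Big|\le r^{d+1}\exp(x/2).
\]
Substitute it into the terms $k\le k_0$ of~\eqref{pois}. By~\eqref{mom}, the total absolute error is at most
\[
r^{d+1}\sum_{k\le k_0}\Lambda^k2^{k+1}\le4(2\Lambda)^{k_0}r^{d+1}.
\]
This is at most $\delta/3$ for some $d=\poly(\Lambda,\log(1/\delta))$.

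We are left with a finite combination of the measures $Q^j\mu_k$, with coefficients $b_j\Lambda^k/k!$. Choose one term with probability proportional to the absolute value of its coefficient, and sample it. Multiply the weight by the sign of that coefficient and by the sum of all absolute coefficients. The resulting weight has size at most
\[
G=\exp(\Lambda)\,2^d(k_0+d)!.
\]

\emph{Inexact draws.} Replace each of the at most $k_0+d+1$ exact draws by the given sampler, and multiply the weights. Each probability kernel is replaced by a signed kernel that differs from it by total absolute mass at most $2^{-m}$. The additional error is therefore at most
\[
G\big((1+2^{-m})^{k_0+d+1}-1\big).
\]
A polynomial $m\ge\max\{k_0+d+1,\log_2G\}$ makes this at most $\delta/3$. The final weight has size at most $GW^m\le(2W)^m$.
\end{proof}

\subsection{Error and complexity}
Apply Lemma~\ref{sampler} to the second marks with $\delta=h/(2AL)$, obtaining $m_2$. Apply it to the first marks with accuracy $2^{-m_2}$, obtaining $m_1$. Both are polynomial in $1/\eps$. We get a $(\delta,W)$-sampler for the twice-marked tree, with $W=2^{(m_1+1)m_2}$, that uses at most $m_1m_2$ rollouts. Put
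\[
M=\big\lceil\big(2L(1/a+1)WA/h\big)^2\big\rceil.
\]

To estimate the vector $U_k(v,\cdot)$ in~\eqref{dp}, draw $M$ independent weighted scenarios. On each, compute $\Gamma_k$ from at most one fresh recursive estimate of $U_{k+1}(v',\cdot)$, and clip the result to $[-A,A]$. Multiply by the weights, add, and divide by $M$. Call the result $\tilde U_k$, with $\tilde U_L=3$, and let
\[
\Delta_k=\max_v\ \Ex\max_z|\tilde U_k(v,z)-U_k(v,z)|.
\]
Given the sampled scenario, the clipped estimate has a mean that lies in $[-A,A]$ and within $\Delta_{k+1}$ of $\Gamma_k(z)$. Apply the sampler guarantee to this mean. It shows that each coordinate of $\tilde U_k$ has bias at most $\Delta_{k+1}+\delta A$. There are $1/a+1$ coordinates, each with standard deviation at most $WA/\sqrt M$. Hence
\[
\Delta_k\le\Delta_{k+1}+\delta A+\frac{(1/a+1)WA}{\sqrt M}\le\Delta_{k+1}+\frac hL,
\]
and $\Delta_0\le h$.

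Define $\tilde\Phi$ on the lattice by replacing $H$ with $\tilde U_0$ in~\eqref{recover}, and interpolate linearly. Lemmas~\ref{local} and~\ref{sparse} give
\[
\Ex\max_e|\tilde\Phi(e)-\Phi(e)|\le8h+h+2\Delta_0\le11h\le\eps.
\]

The algorithm uses at most $2M^Lm_1m_2=2^{\poly(1/\eps)}$ rollouts. One forward pass over a scenario produces its lots and its reference while storing only the sums $S_t(x)$, the current candidates and counters. A rule takes three such passes: one finds $D$, one totals the lots up to $D$, and one locates $\rho$. Here $\ell_t$ may be capped at $N$ without changing the rule. One more pass supplies the data for $\Gamma_k$. The total time is thus $T\cdot2^{\poly(1/\eps)}$.

Finally, run the recursion depth first. Each of its at most $L$ levels holds $\poly(1/\eps)$ scenarios, mark times and running sums. This gives the memory bound and completes the proof. \hfill$\square$

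\end{document}
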